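# A SHORT PROOF OF POLYAKOVA'S CONDITION FOR A MINIMUM UNDER AN EQUALITY-TYPE QUASIDIFFERENTIABLE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of Polyakova's necessary condition for a minimum of $f$ on the zero set of $h$. As in her theorem, both functions are locally Lipschitzian and quasidifferentiable on a Euclidean space, and $h$ satisfies her regularity condition. The proof consists of two substitutions in the inequality satisfied by the shortest vector of a convex set. Her results on steepest descent and strict local minima then follow in a few lines.

*Key words:* Quasidifferentials, Equality Constraints, Regularity, Shortest Vector, Optimality Conditions.

## 1. Introduction

We give a direct proof of the main theorem of Polyakova [6, Theorem 4], which is Theorem 3 below. The original proof decomposes a nonconvex cone of directions into convex cones. To each of these it applies a theorem quoted from [5], which carries the whole passage from directional derivatives to an inclusion between sets. Inequality constraints had been treated in [2]. More recently Dolgopolik has studied mixed systems in Banach spaces under other constraint qualifications, using exact penalties [3] and convex subcones of the contingent cone [4].

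Our proof reverses the order of [6]. There, a shortest vector is introduced after the theorem, by an interchange of minimum and maximum, to find a descent direction. We start from that vector and show that it is zero. Regularity and optimality are thus tested on one explicit direction. We need no decomposition of the cone, no intermediate theorem on convex subcones and no quasidifferential calculus. No separation, minimax or bipolar theorem is invoked. **The complete proof consists of the elementary facts (3) and (4) below and the argument following Theorem 3.**

The gain is one of economy, for the ingredients are known. Inequality (4) is the classical first step in proving the separation theorem, and the link between least-norm problems and theorems of the alternative is surveyed by Dax [1]. The two-sided estimate in (7) is implicit in [6, formula (3)] and explicit in the proof of [4, Theorem 3.2].

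Throughout, $f$ and $h$ are locally Lipschitzian and quasidifferentiable on the Euclidean space $E_n$, and $x$ is a point of
$$\Omega=\{y\in E_n\mid h(y)=0\}.$$
Fix any quasidifferentials at $x$ and abbreviate them as
$$[P,Q]=[\underline\partial f(x),\overline\partial f(x)],\qquad [A,B]=[\underline\partial h(x),\overline\partial h(x)].$$
These four sets are non-empty, convex and compact, and the derivatives at $x$ in direction $g$ are
$$f'(g)=\max_{p\in P}(p,g)+\min_{q\in Q}(q,g),\qquad h'(g)=\max_{a\in A}(a,g)+\min_{b\in B}(b,g).\tag{1}$$

Put
$$\gamma_0(x)=\{g\mid h'(g)=0\},$$
$$\Gamma(x)=\{g\mid x+\alpha_kg_k\in\Omega\ \text{ for some sequences }\alpha_k\to+0,\ g_k\to g\}.$$
The latter is the closed cone of feasible directions in a broad sense of [6], including its vertex. The *regularity condition* at $x$ is the equality $\Gamma(x)=\gamma_0(x)$.

For $M\subset E_n$ let $M^+=\{t\mid (t,m)\ge0\ \ \forall m\in M\}$. For $v\in A$ and $w\in B$ set
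$$S(v,w)=(B+v)\cup\bigl(-(A+w)\bigr),\qquad T(v,w)=S(v,w)^+.\tag{2}$$
These are the cones $T(v,w)$ of [6]. Directly from the definition, the conjugate $T^+(v,w)$ is a closed convex cone containing $0$ and $S(v,w)$.

We shall use two facts. First, if $\alpha_k\to+0$ and $g_k\to g$, then
$$\frac{f(x+\alpha_kg_k)-f(x)}{\alpha_k}\longrightarrow f'(g).\tag{3}$$
Indeed, for large $k$, replacing $g_k$ by $g$ changes the quotient by at most $L\|g_k-g\|$, where $L$ is a Lipschitz constant near $x$.

Second, a non-empty closed convex set $C$ has a shortest vector $g$, since closed balls are compact, and
$$(c,g)\ge\|g\|^2\qquad\forall c\in C.\tag{4}$$
Indeed, $\|g+\lambda(c-g)\|^2$ attains its minimum over $\lambda\in[0,1]$ at $0$, so its derivative there, $2(c-g,g)$, is non-negative.

## 2. Conditions which guarantee regularity

This section is not needed for the main theorem. It provides ways of checking its hypothesis. By (3) applied to $h$, we always have $\Gamma(x)\subset\gamma_0(x)$.

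**Theorem 1.** *If no point of $\gamma_0(x)$ is a local extremum, strict or otherwise, of $h'$ on $E_n$, then the regularity condition holds at $x$.*

**Proof.** Let $g\in\gamma_0(x)$ and $k\ge1$. Within distance $1/k$ of $g$ there are $g^-$ and $g^+$ with $h'(g^-)<0<h'(g^+)$. Since $h(x)=0$, some $\alpha_k\in(0,1/k)$ satisfies
$$h(x+\alpha_kg^-)<0<h(x+\alpha_kg^+).$$
By continuity, $h(x+\alpha_kg_k)=0$ for some $g_k$ in the segment $[g^-,g^+]$. As $\|g_k-g\|\le1/k$, we obtain $g\in\Gamma(x)$. ∎

An intermediate value argument for several constraints appears in [4, Theorem 3.2].

**Remark.** Theorem 1 of [6], as printed, excludes only *strict* local extrema. Example 2 of the same paper shows that this is not enough. For $h(y)=(\max\{|y|-1,0\})^2$ on $E_1$ and $x=1$, the function $h'\equiv0$ has no strict extrema, yet $\Gamma(x)=(-\infty,0]$ and $\gamma_0(x)=E_1$. The consequence drawn in [6] remains true.

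**Theorem 2** (see [6, Theorem 2]). *If $(-A)\cap B=\emptyset$, then the regularity condition holds at $x$.*

**Proof.** The shortest vector $u$ of $A+B$ is non-zero. By (1) and (4), for all $g$ and all $\lambda>0$,
$$h'(g+\lambda u)=\max_{a\in A}\min_{b\in B}(a+b,g+\lambda u)\ge h'(g)+\lambda\|u\|^2.$$
Thus $h'$ is strictly increasing along every line with direction $u$. It has no local extrema, and Theorem 1 applies. ∎

## 3. The necessary condition for a minimum

**Theorem 3** (Polyakova [6, Theorem 4]). *Let the regularity condition hold at $x\in\Omega$. If $x$ is a local or global minimum point of $f$ on $\Omega$, then*
$$-\overline\partial f(x)\subset\bigcap_{\substack{v\in\underline\partial h(x)\\ w\in\overline\partial h(x)}}\bigl[\underline\partial f(x)-T^+(v,w)\bigr].\tag{5}$$

**Proof.** Fix $q\in Q$, $v\in A$ and $w\in B$. We must show that $0$ belongs to
$$C=T^+(v,w)-P-q.\tag{6}$$
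This set is non-empty and convex, and it is closed because $P$ is compact. Let $g$ be its shortest vector.

For $s\in S(v,w)$ we have $g+s\in C$, since $T^+(v,w)$ is a convex cone containing $s$. Substituting $c=g+s$ in (4) gives $(s,g)\ge0$. Hence, by (1) and (2),
$$0\le\min_{b\in B}(v+b,g)\le h'(g)\le\max_{a\in A}(a+w,g)\le0.\tag{7}$$

For $p\in P$ we have $-p-q\in C$. Substituting $c=-p-q$ in (4) gives
$$f'(g)\le\max_{p\in P}(p+q,g)\le-\|g\|^2.\tag{8}$$

By (7) and regularity, there are points $x+\alpha_kg_k\in\Omega$ with $\alpha_k\to+0$ and $g_k\to g$. Since $x$ is a minimum point, (3) yields $f'(g)\ge0$. Now (8) forces $g=0$, so $0\in C$. ∎

The proof works with any closed convex cone containing $S(v,w)$ in place of $T^+(v,w)$. In particular, it applies directly to the explicit expression used in [6],
$$\operatorname{cl}\bigl(\operatorname{cone}(B+v)-\operatorname{cone}(A+w)\bigr).$$

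It also gives the two versions for several constraints in [6]. Let $h_1,\dots,h_N$ be locally Lipschitzian and quasidifferentiable. Choose any $v_i\in\underline\partial h_i(x)$ and $w_i\in\overline\partial h_i(x)$, and form the cones $T_i$ as in (2). In both cases below, assume that $x$ is a local minimum point of $f$ on $\Omega$ and that the indicated function $h$ satisfies the regularity condition at $x$.

(a) *Intersection of the zero sets.* Here $h=\max_i|h_i|$ and $h'=\max_i|h_i'|$. Use the cone $K=\operatorname{cl}\sum_iT_i^+$ in (6). Then (7) holds for every $h_i$, so $h'(g)=0$. The rest of the proof is unchanged and gives $-Q\subset P-K$.

(b) *Union of the zero sets.* Here $h=\min_i|h_i|$ and $h'=\min_{i\in I(x)}|h_i'|$, where $I(x)=\{i\mid h_i(x)=0\}$. For any $i\in I(x)$, use $T_i^+$ in (6). Then (7) holds for this $h_i$, so again $h'(g)=0$, and we obtain $-Q\subset P-T_i^+$.

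**Example.** On $E_2$ let $h(y)=|y^{(1)}|-|y^{(2)}|$, $f(y)=-y^{(1)}$ and $x=0$. Regularity holds, since $\Gamma(x)=\gamma_0(x)=\Omega$. Take
$$A=[-1,1]\times\{0\},\quad B=\{0\}\times[-1,1],\quad P=\{(-1,0)\},\quad Q=\{0\}.$$
For $v=(1,0)$ and $w=(0,-1)$, the cone $T(v,w)$ is the ray through $(1,1)$, and $C=\{c\mid c^{(1)}+c^{(2)}\ge1\}$. Its shortest vector is $g=(\tfrac12,\tfrac12)$. Thus (5) fails, and $g$ is a feasible direction with $f'(g)=-\|g\|^2$.

## 4. Directions of steepest descent

For $\tau=(q,v,w)\in Q\times A\times B$, denote the set (6) by $C_\tau$ and its shortest vector by $g_\tau$. Relations (7) and (8) used neither optimality nor regularity. Therefore, at any $x\in\Omega$,
$$g_\tau\in\gamma_0(x),\qquad f'(g_\tau)\le-\|g_\tau\|^2.\tag{9}$$

Conversely, given $e\in\gamma_0(x)$, choose $\tau(e)=(q,v,w)$ attaining the extrema over $Q$, $A$ and $B$ in (1) for the direction $e$. Then
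$$(a+w,e)\le(v+w,e)=0\le(v+b,e)\qquad\forall a\in A,\ b\in B,$$
so $e\in T(v,w)$. Also $(p+q,e)\le f'(e)$ for all $p\in P$. Hence
$$(c,e)\ge-f'(e)\qquad\forall c\in C_{\tau(e)}.\tag{10}$$

**Theorem 4** (see [6, Section 4]). *Suppose that the regularity condition holds at $x$ and that (5) fails. Then $\max_\tau\|g_\tau\|$ is attained and positive. For every maximizing $\tau$, the direction $g_\tau/\|g_\tau\|$ minimizes $f'$ over the unit vectors of $\Gamma(x)$, and the minimum equals $-\|g_\tau\|$.*

**Proof.** Some $g_\tau$ is non-zero, so by (9) the compact set of unit vectors in $\gamma_0(x)=\Gamma(x)$ is non-empty. Let $e$ minimize $f'$ on this set. Whenever $g_\tau\ne0$, relations (9) and (10) give
$$\|g_\tau\|\le-f'\bigl(g_\tau/\|g_\tau\|\bigr)\le-f'(e)\le(g_{\tau(e)},e)\le\|g_{\tau(e)}\|.$$
Thus $\tau(e)$ is maximizing, and for every maximizing $\tau$ equality holds throughout. ∎

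## 5. A sufficient condition for a strict local minimum

Regularity is not assumed in this section.

**Theorem 5** (see [6, Theorem 6]). *If $x\in\Omega$ and*
$$-Q\subset\operatorname{int}\bigcap_{v\in A,\ w\in B}\bigl[P-T^+(v,w)\bigr],\tag{11}$$
*then there are $\varepsilon,\delta>0$ such that $f(y)\ge f(x)+\varepsilon\|y-x\|$ for all $y\in\Omega$ with $\|y-x\|\le\delta$.*

**Proof.** Otherwise there are points $y_k\in\Omega\setminus\{x\}$ with $y_k\to x$ and $f(y_k)-f(x)<\|y_k-x\|/k$. Along a subsequence, $(y_k-x)/\|y_k-x\|$ converges to a unit vector $e$. Applying (3) to $h$ and to $f$, we get $e\in\gamma_0(x)$ and $f'(e)\le0$.

Let $\tau(e)=(q,v,w)$. By (11), $-q+\rho e\in P-T^+(v,w)$ for some $\rho>0$, that is, $-\rho e\in C_{\tau(e)}$. Then (10) gives $f'(e)\ge\rho>0$, a contradiction. ∎

## References

[1] A. Dax, "The relationship between theorems of the alternative, least norm problems, steepest descent directions, and degeneracy: A review", *Annals of Operations Research* 46–47 (1993) 9–60.

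[2] V.F. Demyanov and L.N. Polyakova, "Conditions for a minimum of a quasidifferentiable function on a quasidifferentiable set" (in Russian), *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki* 20 (1980) 849–856.

[3] M.V. Dolgopolik, "Metric regularity of quasidifferentiable mappings and optimality conditions for nonsmooth mathematical programming problems", arXiv:1812.11567.

[4] M.V. Dolgopolik, "A new constraint qualification and sharp optimality conditions for nonsmooth mathematical programming problems in terms of quasidifferentials", arXiv:1910.06050.

[5] L.N. Polyakova, "On one problem in nonsmooth optimization" (in Russian), *Kibernetika* 2 (1982) 119–122. Cited here as quoted in [6, Theorem 3].

[6] L.N. Polyakova, "On the minimization of a quasidifferentiable function subject to equality-type quasidifferentiable constraints", Collaborative Paper CP-84-27, International Institute for Applied Systems Analysis, Laxenburg, Austria, 1984.
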